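\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\boldsymbol{M}}
\newcommand{\PR}{S\hat{\mathcal{R}}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Short Proof of the Saddle-Point Regret Bound for\\ Zero-Sum Games with Expert Game Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pan and Zhu proposed \texttt{OFULinMat} for playing an unknown zero-sum game that is a linear combination of known expert games. We give a short, self-contained proof of their high-probability bound on its saddle-point regret, with the same numerical constant and the same confidence level. The proof treats each episode as a single quadratic form, so it needs no confidence widths, no truncation and no elliptical potential lemma. One submartingale controls both the payoff noise and the players' randomization. The theorem is stated for a sufficiently large constant $\kappa$. We show that $\kappa\ge B^2/2$ suffices, where $B$ bounds the norm of the unknown parameter. A $2\times2$ case study shows that the requirement of a large $\kappa$ cannot be dropped.
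\end{abstract}

\section{INTRODUCTION}

A player in a repeated game often has several models of the payoffs and does not know how to weight them. Pan and Zhu \cite{PZ} study this problem for zero-sum games that change from one episode to the next. Their algorithm, \texttt{OFULinMat}, chooses optimistic weights once per episode. Their main theorem bounds its regret over $K$ episodes of $T$ rounds, with $S$ expert games, by $\tilde{\mathcal O}(S\sqrt{KT})$ with high probability.

The original proof works round by round and imports three lemmas from \cite{APS}. It bounds each prediction error by a confidence width, transfers that width to an intermediate design matrix, truncates it, and adds up the results with the elliptical potential lemma. Our proof has the following features.
\begin{itemize}
\item[1)] The parameter error is constant during an episode. The squared prediction errors of the episode therefore add up exactly to one quadratic form, and a three-line bound on that form replaces the four steps above.
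\item[2)] The regret involves mixed strategies, while the data involve sampled actions. In \cite{PZ} the two are related only in expectation, which leaves a gap in the high-probability claim. We close it with the same stopping argument that validates the confidence sets, at no cost in probability.
\item[3)] Nothing is imported from the bandit literature. The probabilistic tools are optional stopping at a bounded time and Hoeffding's lemma for one bounded random variable. The assumption in \cite{PZ} that the regret per round is at most $1$ is not needed for the theorem.
\end{itemize}

Section \ref{sec:model} fixes the model and Section \ref{sec:related} credits earlier work. Section \ref{sec:analysis} contains the whole proof. Section \ref{sec:case} examines the constant $\kappa$, and Section \ref{sec:end} concludes.

\section{PROBLEM FORMULATION}\label{sec:model}

\subsection{Games with Side Information}
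We number the rounds consecutively as $t=1,\dots,N$, where $N=KT$. Episode $k$ is the set $\mathcal T_k=\{(k-1)T+1,\dots,kT\}$. It opens with the announcement of expert games $M_1^{(k)},\dots,M_S^{(k)}\in[0,1]^{n_1\times n_2}$. Write
\[
\M^{(k)}(\theta)=\sum_{s=1}^S\theta_sM_s^{(k)}.
\]
The true game is $\M^{(k)}=\M^{(k)}(\theta^*)$ for an unknown $\theta^*\in\R^S$. The learner chooses rows and maximizes. The value of a matrix $M$ is $\val(M)=\max_\mu\min_\nu\mu^\top M\nu$, where $\mu$ and $\nu$ range over mixed strategies.

\subsection{Learning Protocol}
In round $t\in\mathcal T_k$ the learner uses a mixed strategy $\mu^{(k)}$ and the opponent uses $\nu_t$. Both $\nu_t$ and the expert games may depend on the past in any way. The learner sees the sampled pair $(i_t,j_t)$ and the payoff
\[
r_t=\langle\theta^*,z_t\rangle+\eta_t,\qquad z_t=\big([M_s^{(k)}]_{i_t,j_t}\big)_{s=1}^S\in[0,1]^S .
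\]
Each round has two halves, recorded by a filtration $\F_0\subseteq\F_{1/2}\subseteq\F_1\subseteq\dots\subseteq\F_N$. The field $\F_{t-1}$ contains everything determined before the actions of round $t$ are drawn, including $\theta^*$, the current expert games and both strategies. Given $\F_{t-1}$, the pair $(i_t,j_t)$ has law $\mu^{(k)}\otimes\nu_t$. The field $\F_{t-1/2}$ adds this pair, and the noise satisfies
\begin{equation}\label{noise}
\E[e^{\gamma\eta_t}\mid\F_{t-1/2}]\le e^{\gamma^2/2}\qquad(\gamma\in\R).
\end{equation}
The conditioning on the current actions is implicit in \cite{PZ}, whose confidence lemma requires it.

\subsection{Performance Metric}
The \emph{pseudo saddle-point regret} is
\[
\PR=\sum_{k=1}^K\sum_{t\in\mathcal T_k}\Big(\val(\M^{(k)})-\mu^{(k)\top}\M^{(k)}\nu_t\Big).
\]
Its expectation is the \emph{saddle-point regret} $S\mathcal R$.

\section{RELATED WORK}\label{sec:related}

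\subsection{Optimism in Games}
The closest work is \cite{PZ}, and we know of no other proof of its theorem. The step from optimism to prediction error, which we keep, appears in O'Donoghue, Lattimore and Osband \cite{OLO}. Summing confidence widths remains the usual way to continue, as in the recent analysis of pure-strategy maximin regret by Ito et al.\ \cite{Ito}. Sampled actions are commonly handled by the Azuma--Hoeffding inequality and a union bound, as in \cite{Xie}. We use the exponential supermartingale behind that inequality.

\subsection{Linear Bandits with Infrequent Updates}
The argument of \cite{PZ} parallels the analysis of rare switching by Abbasi-Yadkori, P\'al and Szepesv\'ari \cite{APS}. We retain the classical telescoping of log-determinants, of which a block version appears in \cite{RYZ}. The eigenvalue comparison in our Lemma \ref{episode} is Lemma 15 of \cite{APS}, and its one-line proof is recorded by Zhou \cite{Zhou}. Our simplification is to apply it to the parameter error, once per episode, after which there are no widths left to sum.

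\subsection{Mixture Martingales}
Lemma \ref{mixture} is the method of mixtures of Robbins and Siegmund \cite{RS}, used for least squares in \cite{APS}. We take its likelihood-ratio form from Flynn et al.\ \cite{Flynn} and Kirschner et al.\ \cite{Kirschner}. It is known that a positive lower bound on a supermartingale leaves slack in Ville's maximal inequality; see \cite[Section 2.1]{delaPena} and \cite{Koolen}. Lemma \ref{two} spends this slack on a second process. We have not seen it stated in this form.

\section{THEORETICAL ANALYSIS}\label{sec:analysis}

Fix $\lambda>0$, $B>0$ and $\delta\in(0,1)$. Write $\|u\|_A^2=u^\top Au$, and set
\[
\ell=\ln\Big(1+\frac N\lambda\Big),\qquad
\beta=\beta_K(\delta)=\Big(\sqrt\lambda B+\sqrt{2\ln(1/\delta)+S\ell}\Big)^2 .
\]

\subsection{Online Confidence Set Construction}

\begin{assumption}\label{ball}
Almost surely, $\theta^*\in\mathcal B=\{\theta\in\R^S:\|\theta\|_2\le B\}$.
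\end{assumption}

The least-squares objective and the design matrix after $t$ rounds are
\[
Q_t(\theta)=\lambda\|\theta\|_2^2+\sum_{m\le t}(r_m-\langle\theta,z_m\rangle)^2,\qquad
A_t=\lambda I+\sum_{m\le t}z_mz_m^\top .
\]
Let $\hat\theta_t$ minimize $Q_t$. The trace of $A_t$ is at most $S(\lambda+N)$, so the AM--GM inequality for its eigenvalues gives
\begin{equation}\label{det}
\ln\det(A_t/\lambda)\le S\ell .
\end{equation}
Put $V_k=A_{kT}$. The confidence set of episode $k$ is
\[
\mathcal C_k=\big\{\theta:\|\theta-\hat\theta_{(k-1)T}\|_{V_{k-1}}^2\le b_k\big\},
\]
where $b_k$ is any number, known at the start of the episode, such that
\begin{equation}\label{radius}
\lambda B^2+2\ln(1/\delta)+\ln\det(V_{k-1}/\lambda)\le b_k\le\beta .
\end{equation}
By \eqref{det}, this covers both choices that appear in \cite{PZ}. One is $b_k=\beta$. The other replaces $S\ell$ in the definition of $\beta$ by the log-determinant available at that time, $\ln\det(V_{k-1}/\lambda)$.

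\begin{lemma}\label{mixture}
Under Assumption \ref{ball}, the process
\[
X_t=\delta\,\det(A_t/\lambda)^{-1/2}\exp\Big(\tfrac12\|\theta^*-\hat\theta_t\|_{A_t}^2-\tfrac\lambda2\|\theta^*\|_2^2\Big)
\]
satisfies $X_0=\delta$, $X_t\ge e^{-\beta/2}$ and $\E[X_t\mid\F_{t-1/2}]\le X_{t-1}$.
\end{lemma}

\begin{proof}
The first claim is immediate. The second follows from \eqref{det} and $\beta\ge\lambda B^2+2\ln(1/\delta)+S\ell$. Since $Q_t(\theta)=Q_t(\hat\theta_t)+\|\theta-\hat\theta_t\|_{A_t}^2$ and $Q_t(\theta^*)=\lambda\|\theta^*\|_2^2+\sum_{m\le t}\eta_m^2$, Gaussian integration gives
\[
X_t=\delta\Big(\frac{\lambda}{2\pi}\Big)^{S/2}\int_{\R^S}\exp\Big(\tfrac12\sum_{m\le t}\eta_m^2-\tfrac12Q_t(\theta)\Big)\,d\theta .
\]
Round $t$ multiplies the integrand by $e^{\gamma\eta_t-\gamma^2/2}$, where $\gamma=\langle\theta-\theta^*,z_t\rangle$ is $\F_{t-1/2}$-measurable. The third claim follows from \eqref{noise} and Tonelli's theorem.
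\end{proof}

\subsection{The Upper Confidence Bound Algorithm}
In episode $k$, \texttt{OFULinMat} does the following.
\begin{enumerate}
\item It picks $\tilde\theta^{(k)}$ maximizing $\val(\M^{(k)}(\theta))$ over $\theta\in\mathcal C_k\cap\mathcal B$. If this set is empty, any point of $\mathcal B$ may be used.
\item It plays a maximin strategy $\mu^{(k)}$ of $\widetilde{\M}^{(k)}=\M^{(k)}(\tilde\theta^{(k)})$ for all $T$ rounds.
\end{enumerate}

\subsection{Main Results}

\begin{assumption}\label{regular}
Almost surely, for every $k\le K$:
\begin{enumerate}
\item[(a)] $(\mu-\mu')^\top\M^{(k)}\nu\le1$ for all mixed strategies $\mu,\mu',\nu$;
\item[(b)] $\rho_k:=\det V_k/\det V_{k-1}\le\kappa$, for a constant $\kappa>1$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Theorem 1 of \cite{PZ}]\label{main}
Let Assumptions \ref{ball} and \ref{regular}(b) hold with a sufficiently large constant $\kappa$; specifically, $\kappa\ge B^2/2$ is enough. Then, against any opponent and with probability at least $1-\delta$, \texttt{OFULinMat} has
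\begin{equation}\label{bound}
\PR\le\sqrt{8\kappa KTS\,\beta_K(\delta)\ln\Big(\frac{\lambda S+KTS}{\lambda S}\Big)}=\sqrt{8\kappa\ell\beta SN}.
\end{equation}
\end{theorem}

\begin{remark}
The proviso that $\kappa$ be sufficiently large is part of the original statement, and we only make it explicit. It excludes no instance, since Assumption \ref{regular}(b) stays true when $\kappa$ is increased. For every $\kappa$ satisfying that assumption, large or not, the proof gives
\begin{equation}\label{general}
\PR\le\big(2\sqrt{\kappa\ell}+B\big)\sqrt{\beta SN}
\end{equation}
with probability at least $1-\delta$. This implies \eqref{bound} once $\ell\ge3B^2/(2\kappa)$.
\end{remark}

\begin{corollary}\label{cor}
Under Assumptions \ref{ball} and \ref{regular}, with $KT\ge2$ and $\delta=1/(KT)$, we have $S\mathcal R\le\tilde{\mathcal O}(S\sqrt{KT})$ for fixed $\kappa$, $\lambda$ and $B$.
\end{corollary}

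\subsection{Regret Analysis}

\subsubsection{Technical Lemmas}

\begin{lemma}[One episode]\label{episode}
Under Assumption \ref{regular}(b), every $u\in\R^S$ satisfies
\[
\sum_{t\in\mathcal T_k}\langle u,z_t\rangle^2\le\kappa\,\|u\|_{V_{k-1}}^2\ln\rho_k .
\]
\end{lemma}

\begin{proof}
The left side equals $u^\top(V_k-V_{k-1})u$. The eigenvalues of $V_{k-1}^{-1/2}V_kV_{k-1}^{-1/2}$ are at least $1$ and have product $\rho_k$, so each is at most $\rho_k$. Hence $V_k-V_{k-1}\preceq(\rho_k-1)V_{k-1}$. Finally, $\rho_k-1\le\rho_k\ln\rho_k\le\kappa\ln\rho_k$.
\end{proof}

\begin{lemma}[Two processes that move in turn]\label{two}
Let $X$ and $Y$ be nonnegative supermartingales for a filtration with finitely many steps. Suppose that $X$ is unchanged at odd steps and $Y$ is unchanged at even steps. Suppose also that $X_0=\delta<1$, that $Y_0=\varepsilon<1$, and that $X\ge\varepsilon$ at all times. Then, with probability at least $1-\delta$, both processes stay below $1$ at all times.
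\end{lemma}

\begin{proof}
Let $G=(1-X)_+(1-Y)_+$, so that $0\le G\le1-\varepsilon$. Each factor is a nonnegative submartingale by Jensen's inequality. Only one factor moves at each step, so $G$ is a submartingale too. Let $\tau$ be the first time $G$ vanishes, or the last time if it never does. Optional stopping gives
\[
(1-\delta)(1-\varepsilon)=G_0\le\E G_\tau\le(1-\varepsilon)\,\mathbb P(G\text{ never vanishes}).\qedhere
\]
\end{proof}

We also use Hoeffding's lemma \cite{Hoeffding}: if a random variable $\xi$ lies in an interval of length $c$, then $\E e^{a(\E\xi-\xi)}\le e^{a^2c^2/8}$ for all real $a$.

\subsubsection{The Proof of Main Results}

\begin{proof}[Proof of Theorem \ref{main}]
Let $u_k=\tilde\theta^{(k)}-\theta^*$. For $t\in\mathcal T_k$, the prediction error and its conditional mean are
\[
d_t=\langle u_k,z_t\rangle,\qquad
\bar d_t=\E[d_t\mid\F_{t-1}]=\mu^{(k)\top}\big(\widetilde{\M}^{(k)}-\M^{(k)}\big)\nu_t .
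\]

\emph{The good event.} Given $\F_{t-1}$, the error $d_t$ lies in an interval of length $\|u_k\|_1\le2B\sqrt S$, because $z_t\in[0,1]^S$. Put $a=\sqrt{\beta/(B^2SN)}$ and
\[
Y_t=\exp\Big(a\sum_{m\le t}(\bar d_m-d_m)-\frac{\beta t}{2N}-\frac\beta2\Big).
\]
Then $Y_t$ is $\F_{t-1/2}$-measurable, and Hoeffding's lemma gives $\E[Y_t\mid\F_{t-1}]\le Y_{t-1}$. Take $X$ from Lemma \ref{mixture}, and set $X_{t-1/2}=X_{t-1}$ and $Y_{t-1/2}=Y_t$. Thus $Y$ moves when the actions are drawn, and $X$ moves when the payoff arrives. Lemma \ref{two} applies with $\varepsilon=e^{-\beta/2}$, so both stay below $1$ with probability at least $1-\delta$. We work on this event. By \eqref{radius}, the inequalities $X_{(k-1)T}<1$ and $Y_N<1$ give
\begin{equation}\label{good}
\theta^*\in\mathcal C_k\quad\text{for all }k\le K,\qquad\qquad
\sum_{t=1}^N(\bar d_t-d_t)\le\frac\beta a=B\sqrt{\beta SN}.
\end{equation}

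\emph{The regret.} Since $\theta^*\in\mathcal C_k\cap\mathcal B$, the two steps of the algorithm ensure that
\[
\val(\M^{(k)})\le\val(\widetilde{\M}^{(k)})\le\mu^{(k)\top}\widetilde{\M}^{(k)}\nu_t .
\]
Hence $\PR\le\sum_t\bar d_t$. Both $\theta^*$ and $\tilde\theta^{(k)}$ lie in $\mathcal C_k$, so $\|u_k\|_{V_{k-1}}^2\le4\beta$. Lemma \ref{episode} and \eqref{det} now give
\[
\sum_{t=1}^Nd_t^2\le4\kappa\beta\sum_{k=1}^K\ln\rho_k=4\kappa\beta\ln\det(V_K/\lambda)\le4\kappa\beta S\ell .
\]
By the Cauchy--Schwarz inequality, $\sum_td_t\le2\sqrt{\kappa\ell\beta SN}$. Adding the inequality in \eqref{good} proves \eqref{general}.

\emph{The constant.} If $B^2\le2\kappa\ell/3$, then \eqref{general} implies \eqref{bound}, because $2+\sqrt{2/3}<\sqrt8$. Otherwise $\kappa\ge B^2/2$ forces $\ell<3$, and a trivial bound suffices. Indeed, $N/\lambda=e^\ell-1\le8\ell$ by convexity, as $e^3-1<24$. Any two entries of $\M^{(k)}$ differ by at most $\|\theta^*\|_1\le B\sqrt S$. Therefore
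\[
\PR\le NB\sqrt S=\sqrt{(N/\lambda)\cdot\lambda B^2\cdot SN}\le\sqrt{8\ell\beta SN}\le\sqrt{8\kappa\ell\beta SN}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Assumption \ref{regular}(a), with $\mu$ a maximin strategy of $\M^{(k)}$, gives $\PR\le N$ almost surely. So $S\mathcal R$ is at most the right side of \eqref{general} plus $\delta N=1$. It remains to note that $\ell=\mathcal O(\ln N)$ and $\beta=\mathcal O(S\ln N)$.
\end{proof}

\section{CASE STUDY}\label{sec:case}

One might hope that \eqref{bound} holds for every $\kappa$ satisfying Assumption \ref{regular}(b). It does not, because an optimistic mixed strategy can go a long time without sampling the only informative entry.

\subsection{Set Up}
Take an integer $q\ge2$, and let
\[
S=2,\quad T=\lambda=1,\quad K=q^8,\quad \delta=e^{-q^6},\quad B^2=q^4+q^6,\quad \theta^*=(1,q^3).
\]
In every episode the expert games are $\diag(1,0)$ and $\diag(0,q^{-3})$. The true game is the $2\times2$ identity matrix, with value $1/2$. There is no noise, and the opponent always plays column $1$. Row $1$ then yields $z_t=(1,0)$ and row $2$ yields $z_t=0$. Assumptions \ref{ball} and \ref{regular} hold for every $\kappa\ge2$.

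\subsection{Results}

\begin{proposition}\label{counter}
Fix any $\kappa\ge2$. For all large $q$, inequality \eqref{bound} fails in this instance with probability greater than $\delta$.
\end{proposition}

\begin{proof}
Until row $1$ is drawn, the design matrix is $I$ and the estimate is $0$, so $\mathcal C_k\supseteq\mathcal B$ by \eqref{radius}. The game $\diag(\theta_1,\theta_2/q^3)$ has value $1/f(\theta)$ when $\theta_1,\theta_2>0$, where $f(\theta)=1/\theta_1+q^3/\theta_2$. Otherwise its value is at most $0$. The function $f$ is strictly convex on the positive quadrant. At the boundary point $(q^2,q^3)$ of $\mathcal B$, the vector $-\nabla f=q^{-6}(q^2,q^3)$ is an outward normal. This point is therefore the unique optimistic parameter, and $\widetilde{\M}^{(k)}=\diag(q^2,1)$.

The learner thus plays row $1$ with probability $p=1/(1+q^2)$ and incurs regret $1/2-p\ge1/4$ in each such round. Row $1$ is never drawn with probability
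\[
(1-p)^K=(1+q^{-2})^{-q^8}>e^{-q^6}=\delta ,
\]
and in that case $\PR\ge q^8/4$. On the other hand, $\beta=\mathcal O(q^6)$ and $\ell=\mathcal O(\ln q)$, so the right side of \eqref{bound} is $\mathcal O(q^7\sqrt{\kappa\ln q})$.
\end{proof}

So any threshold on $\kappa$ that works for all $K$ and $\delta$ must depend on $B$, as ours does.

\section{CONCLUSIONS AND FUTURE WORKS}\label{sec:end}

\subsection{Conclusions}
The regret bound for \texttt{OFULinMat} follows from a Gaussian integral, Hoeffding's lemma, one stopped submartingale and one quadratic form per episode. The argument accounts for the players' randomization and gives an explicit meaning to the requirement that $\kappa$ be large.

\subsection{Future Works}
We have not determined the smallest threshold on $\kappa$. Theorem \ref{main} shows that $B^2/2$ suffices, while the instances of Proposition \ref{counter} require order at least $B^{2/3}/\ln B$. Lemma \ref{two} may also remove a union bound from other analyses in which randomized actions alternate with noisy observations.

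\begin{thebibliography}{99}
\bibitem{PZ} Y.~Pan and Q.~Zhu. Efficient episodic learning of nonstationary and unknown zero-sum games using expert game ensembles. arXiv:2107.13632, 2021.
\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Online least squares estimation with self-normalized processes: An application to bandit problems. arXiv:1102.2670, 2011.
\bibitem{OLO} B.~O'Donoghue, T.~Lattimore and I.~Osband. Matrix games with bandit feedback. In \emph{UAI}, 2021. arXiv:2006.05145.
\bibitem{Ito} S.~Ito, H.~Luo, A.~Maiti, T.~Tsuchiya and Y.~Wu. Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret. arXiv:2602.06348, 2026.
\bibitem{Xie} Q.~Xie, Y.~Chen, Z.~Wang and Z.~Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. In \emph{COLT}, 2020.
\bibitem{RYZ} Y.~Ruan, J.~Yang and Y.~Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. arXiv:2007.01980, 2020.
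\bibitem{Zhou} X.~Zhou. When determinants are not enough: Private rare switching. arXiv:2605.23131, 2026.
\bibitem{RS} H.~Robbins and D.~Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.}, 41:1410--1429, 1970.
\bibitem{Flynn} H.~Flynn, D.~Reeb, M.~Kandemir and J.~Peters. Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. arXiv:2309.14298, 2023.
\bibitem{Kirschner} J.~Kirschner, A.~Krause, M.~Meziu and M.~Mutn\'y. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.
\bibitem{delaPena} V.~H. de la Pe\~na, M.~J. Klass, V.~K. de la Pe\~na, A.~Ly, L.~Neishloss and F.~Lin. The exact Ville identity with applications to e-values. arXiv:2607.04620, 2026.
\bibitem{Koolen} W.~M. Koolen, M.~F. P\'erez-Ortiz and T.~Lardy. A generalisation of Ville's inequality to monotonic lower bounds and thresholds. arXiv:2502.16019, 2025.
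\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\end{thebibliography}

\end{document}
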